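# Learning Deep Attention-Only Language Models from Text Queries: One Polynomial-Time Algorithm for Logit and Sample Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is usually accessed through text: the user submits tokens from a finite vocabulary and receives next-token log-probabilities, or just one sampled token. Can the hidden layers of a deep softmax transformer be learned efficiently through this interface? We show that they can for causal attention-only transformers. Our starting point is a reduction from multi-dueling bandits, in which a many-way comparison is filled with copies of very few items so that its outcome becomes a pairwise signal. Filling a prompt with copies of one token has this effect on every attention head at every depth at once. The second-order term in the inverse number of copies then yields commuting matrices whose eigenvectors separate the heads and whose eigenvalues give the order of the layers.

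The resulting algorithm, `PadSplit`, is non-adaptive and recovers all weights up to the symmetries of the model. It runs in time polynomial in the depth, width, number of heads, vocabulary size, inverse accuracy and two explicit condition numbers, even when it sees only sampled tokens. Given logits, it learns in polynomial time a model that is accurate on every prompt of every length. For a network with $n$ heads in total, width $d\ge 2n$ and at least $n^2+n+d+2$ tokens, we prove that the required nondegeneracy holds after a small random perturbation of the weights. In particular, randomly initialized networks of this shape are learnable from samples in polynomial time.

## 1 Introduction

Learning with queries is the natural formal model for extracting a network from its interface. For production language models, Carlini et al. (2024) recovered the final projection layer and left open how to go further. Provable algorithms for attention have since appeared for one head (Bhattamishra et al., 2026) and for one multi-head layer (Kim and Kim, 2026). They let the learner submit arbitrary real vectors as tokens.

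A text interface gives the learner much less. It cannot scale a token, add two tokens or differentiate with respect to the input, and it does not know the embeddings. If it sees only samples, every answer has inverse-polynomial accuracy. A method that loses even a constant factor of accuracy per layer then takes time exponential in the depth.

The learner can still choose how many times a token appears. Akash, Gajane and Singh (2026) exploit the same freedom in multi-dueling bandits. They fill an $m$-way comparison with copies of two arms, which makes the winning probability an affine function of one pairwise preference. An attention head is also a many-way comparison, held among the positions of a prompt. We use repeated tokens to reduce all of these comparisons to pairwise ones.

### 1.1 Contributions

1. **The padding reduction.** On a prompt made of $m$ copies of one token and at most three further tokens, the output is analytic in $1/m$, on a disc of inverse-polynomial radius at any depth (Lemma 3.1). The linear term is a sum of pairwise signals, one per head. The quadratic term contains a triangular matrix that records the order of the layers (Lemma 3.3).

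2. **Learning from logits or samples.** `PadSplit` recovers all layers simultaneously, with a constant number of stages of linear algebra (Theorem 5.1). With logits it gives uniform prediction on all prompts (Corollary 5.2). With sampled tokens it recovers the parameters in polynomial time (Theorem 5.3).

3. **Smoothed and random networks.** Our nondegeneracy assumption holds with an inverse-polynomial constant for smoothed weights, including low-rank heads (Theorem 5.4). At random initialization, both of our assumptions hold (Corollary 5.5).

### 1.2 Related work

Bhattamishra et al. (2026) learn one head from $O(d^2)$ real-vector queries. Kim and Kim (2026) are closest to us in technique. They repeat a token, observe that one multi-head layer is a rational function of the number of copies, and interpolate. They match heads across queries by adding token vectors. The rational structure is lost at depth two, and tokens cannot be added in our setting. Chen and Li (2025) learn one layer from random examples, in time exponential in the number of heads. For deep attention, Konda (2026a,b) proves identifiability results.

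A cryptanalytic line of work treats richer architectures than ours, both for one block (Zheng et al., 2026) and for several (Lin et al., 2026). The attack of arXiv:2612.28787 also exposes a leading-order parallel sum of heads, which it fits numerically. The preprint arXiv:2612.30743 announces multilayer extraction from token IDs. We have not examined these preprints in full, and we claim no priority for extraction from tokens as such. Our contribution is a proof of learnability from text, including from sampled text, in time polynomial in the depth. We know of no earlier guarantee of this kind.

Conditional samples suffice to learn low-rank language models (Mahajan et al., 2023; Liu and Moitra, 2025), and logit queries suffice for models of low logit rank (Golowich et al., 2025). Those algorithms depend on a rank parameter and do not recover transformer weights.

Two-arm multisets go back to Saha and Gopalan (2018) and Gajane (2024). We also use the query, key and value compositions of Elhage et al. (2021), Richardson extrapolation, Jennrich's simultaneous diagonalization (Leurgans et al., 1993), and leave-one-out arguments from smoothed analysis (Bhaskara et al., 2014).

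## 2 Preliminaries

The vocabulary is $\Sigma=\{0,\dots,K-1\}$ and the width is $d\le K-2$. We write $[d]=\{1,\dots,d\}$ and $\star=d+1$. Norms are Euclidean or operator norms. We use $X^+$ for the pseudoinverse and $\odot$ for the entrywise product.

**Model.** There are $L$ nonempty layers and $n$ heads in total. Head $j$ lies in layer $\ell(j)$, and $i\prec j$ means $\ell(i)<\ell(j)$. Each head has a score matrix $W_j\in\mathbb R^{d\times d}$, a query bias $c_j\in\mathbb R^d$ and a value matrix $V_j\in\mathbb R^{d\times d}$. Token $a$ has embedding $e_a\in\mathbb R^d$. On a prompt $a_1\cdots a_T$, set $h_t^0=e_{a_t}$ and

$$
h_t^\ell=h_t^{\ell-1}+\sum_{j:\ell(j)=\ell}V_j\,\frac{\sum_{s\le t}\omega_{jst}\,h_s^{\ell-1}}{\sum_{s\le t}\omega_{jst}},
\qquad
\omega_{jst}=\exp\!\big((h_s^{\ell-1})^\top(W_jh_t^{\ell-1}+c_j)\big).
\tag{1}
$$

The next token has distribution $\operatorname{softmax}(Uh_T^L+b)$, with $U\in\mathbb R^{K\times d}$. All weights are unknown, as are $L$ and the map $\ell$.

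**Centering.** Let $x_0=e_0$ and $x_\ell=(I+\sum_{\ell(j)=\ell}V_j)x_{\ell-1}$. Attention weights sum to one and are unchanged when a constant is added to all scores. Hence $h_t^\ell-x_\ell$ satisfies (1) with embeddings $e_a-e_0$ and query biases $c_j+W_jx_{\ell(j)-1}$. We replace $b$ by $b+Ux_L$ and then subtract row $0$ of $(U,b)$ from every row. None of this changes the language model.

Unless stated otherwise, networks are centered in this way. Then $e_0=0$, and $F(a_1\cdots a_T):=Uh_T^L+b$ is the vector of log-odds against token $0$.

**Feedback.** A *logit query* of tolerance $\tau$ returns $F$ on a chosen prompt, with error at most $\tau$ in each coordinate. A *sample query* returns one independent draw of the next token.

**Canonical parameters.** The basis of $\mathbb R^d$ cannot be observed. We fix it using $E=[e_1\cdots e_d]$ and define

$$
\bar U=UE,\quad \bar e_a=E^{-1}e_a,\quad \bar W_j=E^\top W_jE,\quad \bar c_j=E^\top c_j,\quad \bar V_j=E^{-1}V_jE.
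$$

Together with $b$ and $\ell$, these define the same language model. We say that a learner *$\eta$-recovers* the network if, up to relabeling the heads, it returns $\ell$ exactly and each of these vectors and matrices, and $b$, within $\eta$ in norm.

**Pairwise weights.** For tokens $p,y$, define

$$
w_j(p,y)=\exp\!\big(e_p^\top(W_je_y+c_j)\big),\qquad M_p=[\,UV_1e_p\ \cdots\ UV_ne_p\,]\in\mathbb R^{K\times n},
$$

and let $w(p,y)=(w_j(p,y))_{j\le n}$. Thus $w_j(p,y)$ gives the odds that $p$ beats token $0$ in head $j$ when the query is $y$.

**Assumption 2.1 ($\kappa$-bounded).** We have $\kappa\ge K$. The norms of $U$ and of all $e_a,W_j,c_j,V_j$ are at most $\kappa$. For all $j,p,y$, we have $w_j(p,y)\in[1/\kappa,\kappa]$ and $\|Ue_y+b\|_\infty\le\log\kappa$.

So $\kappa$ is polynomial when the norms are polynomial and these scores and logits are $O(\log K)$.

**Assumption 2.2 ($\sigma$-nondegenerate).** For some $\sigma\in(0,1]$:

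- **(N1)** The $d$-th singular value of $UE$ is at least $\sigma$.
- **(N2)** For every $p\in[d]$, the $2n$-th singular value of $[M_p\ M_\star]$ is at least $\sigma$.
- **(N3)** For every pair $(p,q)$ in $([d]\times\{\star\})\cup(\{\star\}\times[d])$, the matrix $\Phi^{pq}$ with columns $(1,w(p,y))\otimes w(q,y)$, $y\in\Sigma$, has $n(n+1)$-th singular value at least $\sigma$.
- **(N4)** If $\ell(j)>1$, then $|e_\star^\top W_jV_ie_p|\ge\sigma$ for some $p\in[d]$ and some head $i$ in layer $\ell(j)-1$.

These conditions imply $2n\le d$ and $n^2\le K$. The learner knows $d,n,\kappa,\sigma$. All implicit constants below are absolute.

## 3 The Padding Reduction

The reduction turns token queries into three Taylor coefficients that have an explicit algebraic form at every depth.

### 3.1 Algorithm Description

We write $0^m\mathbf s$ for $m$ copies of token $0$ followed by the suffix $\mathbf s$.

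> **Algorithm 1: `Pad`$(\mathbf s,D)$**
>
> 1. Set $m_0=\lceil2400\kappa^6\rceil$.
> 2. For $i=1,\dots,D$, query $0^{im_0}\mathbf s$ with tolerance $12^{-D}$.
> 3. Interpolate the answers at the nodes $\varepsilon=1/(im_0)$ by a polynomial of degree less than $D$.
> 4. Return its coefficients of $1$, $\varepsilon$ and $\varepsilon^2$.

**Lemma 3.1 (Analyticity).** Let $\varepsilon_0=1/(200\kappa^6)$, and let $\mathbf s$ be a suffix of length at most three that ends in $y$. There is a function $F_{\mathbf s}$, holomorphic on a neighborhood of the disc $|\varepsilon|\le\varepsilon_0$, such that on this disc

$$
F_{\mathbf s}(1/m)=F(0^m\mathbf s),\qquad F_{\mathbf s}(0)=Ue_y+b,\qquad \|F_{\mathbf s}(\varepsilon)-F_{\mathbf s}(0)\|\le1 .
$$

*Proof.* See Appendix A.1. ∎

### 3.2 Pairwise Signals

Write $F_{\mathbf s}(\varepsilon)=F^{(0)}_{\mathbf s}+\varepsilon F^{(1)}_{\mathbf s}+\varepsilon^2F^{(2)}_{\mathbf s}+\cdots$.

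**Definition 3.2 (Signals and order matrix).** For tokens $p,q,y$, let

$$
A(p,y)=F^{(1)}_{py}-F^{(1)}_{y},\qquad B(p,q,y)=F^{(2)}_{pqy}-F^{(2)}_{py}-F^{(2)}_{qy}+F^{(2)}_{y}.
$$

Define $\Gamma^{pq}\in\mathbb R^{n\times n}$ by

$$
\Gamma^{pq}_{ji}=\begin{cases}-1&i=j,\\ e_p^\top W_jV_ie_q& i\prec j,\\ 0&\text{otherwise.}\end{cases}
$$

**Lemma 3.3 (Structure of the signals).** There are matrices $R^{pq}$, independent of $y$, and vectors $\psi^{pq}(y)$ such that

$$
A(p,y)=M_p\,w(p,y),\tag{2}
$$

$$
B(p,q,y)=M_p\big(w(p,y)\odot\Gamma^{pq}w(q,y)\big)+R^{pq}w(q,y)+M_q\psi^{pq}(y).\tag{3}
$$

*Proof.* See Appendix A.2. ∎

Equation (2) reveals $w(p,y)$ only up to an unknown linear map that mixes the heads. Equation (3) removes this ambiguity. Inserting $q$ rescales the attention paid to $p$ by a separate factor in each head, so it acts diagonally in the basis of heads. The diagonal of $\Gamma^{pq}$ comes from softmax normalization. Its other entries come from earlier heads changing the queries of later ones.

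### 3.3 Accuracy of the Reduction

**Lemma 3.4 (Extrapolation).** For $D\ge3$, Algorithm 1 returns $F^{(0)}_{\mathbf s},F^{(1)}_{\mathbf s},F^{(2)}_{\mathbf s}$ with error at most $3m_0^2D^42^{-D}$ in each coordinate.

*Proof.* See Appendix A.3. ∎

## 4 The `PadSplit` Algorithm

### 4.1 Algorithm Description

**Separating the heads.** The first subroutine projects away the last term of (3), fits the rest by regression over the final token, and diagonalizes.

> **Algorithm 2: `Split`$(p,q)$**
>
> 1. For $a\in\{p,q\}$, let $O_a$ hold the top $n$ left singular vectors of $[A(a,y)]_{y\in\Sigma}$. Put $u(y)=O_p^\top A(p,y)$ and $v(y)=O_q^\top A(q,y)$.
> 2. Let $\Pi$ be the first $n$ rows of $[O_p\ O_q]^+$.
> 3. By least squares over $y\in\Sigma$, fit $\Pi B(p,q,y)=\sum_{k=1}^n v_k(y)\big(C_ku(y)+r_k\big)$, with $C_k\in\mathbb R^{n\times n}$ and $r_k\in\mathbb R^n$.
> 4. Draw $g\sim N(0,I_n)$ and compute the spectral projectors $P_1,\dots,P_n$ of $\sum_kg_kC_k$.
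> 5. For each $j$, return the functions $f_j(p,y)=O_pP_ju(y)$ and $\lambda_j^{pq}(y)=\sum_kv_k(y)\operatorname{tr}(P_jC_k)$.

**Assembling the network.** Each call to `Split` lists the heads in its own order. The triangular pattern of $\Gamma$ aligns these lists, and its known diagonal separates the attention weights from the values.

> **Algorithm 3: `PadSplit`$(D)$**
>
> 1. Run `Pad` on the suffixes $y$, $py$, $\star y$, $p{\star}y$ and ${\star}py$, for all $p\in[d]$ and $y\in\Sigma$.
> 2. Set $b=F^{(0)}_0$, $\ \bar U=[F_p^{(0)}-b]_{p\in[d]}$ and $\bar e_y=\bar U^+(F_y^{(0)}-b)$.
> 3. Run `Split`$(\star,p)$ and `Split`$(p,\star)$ for all $p\in[d]$. Label the heads as in `Split`$(\star,1)$. Transfer these labels to every `Split`$(\star,p)$ by matching nearest vectors $f_j(\star,0)$.
> 4. For each $p\in[d]$, let $\nu_i(y)=\|f_i(p,y)\|$ and fit $\lambda^{\star p}(y)=G\nu(y)$ by least squares. Find a perfect matching among the entries of $G$ of absolute value above $\kappa^{-3}/2$. Relabel the columns, and with them the $f_i(p,\cdot)$, so that the matching is the diagonal.
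> 5. For this $p$, set $\mu_j=-1/G_{jj}$, $\ w_j(p,y)=\nu_j(y)/\mu_j$ and $\Gamma^{\star p}=G\operatorname{diag}(\mu)$.
> 6. Set $(\bar c_j)_p=\log w_j(p,0)$ and $(\bar W_j)_{pp'}=\log\big(w_j(p,p')/w_j(p,0)\big)$. Set column $p$ of $\bar V_j$ to $\bar U^+f_j(p,0)/w_j(p,0)$.
> 7. For $i\ne j$, draw an edge $i\to j$ if $\max_p|\Gamma^{\star p}_{ji}|>\sigma/2$. Let $\ell(j)$ be the number of vertices on a longest path ending at $j$.

### 4.2 Key Technical Lemmas

The following lemmas hold under Assumptions 2.1 and 2.2. Their proofs are in Appendix B.

**Lemma 4.1 (Head separation).** Given exact coefficients, almost surely every call `Split`$(p,q)$ in Algorithm 3 returns, in some order of $j$, the pairs

$$
f_j(p,y)=w_j(p,y)\,UV_je_p,\qquad \lambda^{pq}_j(y)=\big(\Gamma^{pq}w(q,y)\big)_j .
$$

**Lemma 4.2 (Exact assembly).** Given exact coefficients, `PadSplit` almost surely returns $\ell$ and the canonical parameters, up to relabeling the heads.

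**Lemma 4.3 (Stability).** There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$ and $\Lambda=\kappa/(\sigma\delta)$. If all coefficients have coordinatewise error at most $\xi\le\Lambda^{-C_0}$, then `PadSplit` $(\xi\Lambda^{C_0})$-recovers the network with probability at least $1-\delta$.

## 5 Main Results

### 5.1 Logit Feedback

**Theorem 5.1 (Main result).** There is an absolute constant $C$ such that the following holds. Let the network be $\kappa$-bounded and $\sigma$-nondegenerate, let $\eta,\delta\in(0,1)$, and put

$$
D=\Big\lceil C\log\frac{\kappa}{\sigma\delta\eta}\Big\rceil .
$$

Then `PadSplit` $\eta$-recovers the network with probability at least $1-\delta$. It makes $(3d+2)KD$ non-adaptive token queries of length $O(\kappa^6D)$ and tolerance $12^{-D}$, and it runs in time $\operatorname{poly}(\kappa,D)$.

*Proof.* For $C$ large enough, the error in Lemma 3.4 is at most $\eta\Lambda^{-C_0}$, so Lemma 4.3 applies. Step 1 uses $(3d+2)K$ suffixes. The rest consists of graph algorithms and linear algebra on matrices of size $\operatorname{poly}(K)$, carried out to $O(D)$ bits of accuracy. ∎

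**Corollary 5.2 (Prediction on all prompts).** Take $D=O\big(L^2\log\frac{\kappa}{\sigma\delta}+\log\frac1\eta\big)$, with a large enough constant. With probability at least $1-\delta$, the learned and true next-token distributions are within $\eta$ in total variation on every prompt of every length. The running time is $\operatorname{poly}\big(\kappa,\log\frac1{\sigma\delta\eta}\big)$.

*Proof.* See Appendix B.4. ∎

### 5.2 Sample Feedback

The tolerance in Theorem 5.1 is inverse-polynomial, with an exponent that does not depend on the depth. Sampling can therefore replace logits.

**Theorem 5.3 (Learning from sampled tokens).** Every $\kappa$-bounded, $\sigma$-nondegenerate network can be $\eta$-recovered with probability at least $1-\delta$ from sample queries alone. The number of queries, their total length and the running time are $\big(\kappa/(\sigma\delta\eta)\big)^{O(1)}$.

*Proof.* Apply Theorem 5.1 with $\delta/2$, and let $\tau=12^{-D}$. By Lemma 3.1, all log-odds on the queried prompts are at most $1+\log\kappa$ in absolute value. So every token has probability at least $\pi_0=1/(e^2\kappa^3)$.

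Draw $O(\kappa^6\tau^{-2}\log(\kappa D/\delta))$ samples for each prompt. By Hoeffding's inequality and a union bound, all empirical frequencies are within $\pi_0\tau/8$ of the true probabilities, with probability at least $1-\delta/2$. The empirical log-odds then have error at most $\tau$. ∎

### 5.3 Smoothed and Random Networks

In practice heads have low rank. We write $W_j=W_j'W_j''$ and $V_j=V_j'V_j''$, with left factors in $\mathbb R^{d\times r}$ and right factors in $\mathbb R^{r\times d}$.

A network is *$\rho$-smoothed*, for $\rho\in(0,1]$, if before centering the entries of these factors, of the embeddings and of $U$ are independent Gaussians with standard deviations at least $\rho$. Their means and the biases are arbitrary.

**Theorem 5.4 (Smoothed networks are nondegenerate).** Suppose that

$$
2\le r\le d,\qquad d\ge2n,\qquad K\ge n^2+n+d+2.\tag{4}
$$

There is an absolute constant $C_1$ such that the following holds for all $\kappa\ge K$ and $\delta\in(0,1)$. With $\sigma=(\rho\delta/\kappa)^{C_1}$, the probability that a $\rho$-smoothed network is $\kappa$-bounded but not $\sigma$-nondegenerate is at most $\delta$.

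*Proof sketch.* Conditions (N1), (N2) and (N4) concern products of a bounded number of Gaussian matrices. For (N3), condition on everything except $n(n+1)$ of the embeddings. The corresponding columns of $\Phi^{pq}$ are then independent, and each is multilinear in log-normal variables. Such a column is unlikely to lie near the span of the others. The full proof is in Appendix C.1. ∎

In particular, under (4), Lebesgue-almost every network is nondegenerate for some $\sigma>0$.

**Corollary 5.5 (Random initialization).** Assume (4) and $K\le2^d$. Let the biases be zero and the other entries be independent centered Gaussians with these variances:

| $e_a$ | $U$ | $W_j',\,W_j''$ | $V_j''$ | $V_j'$ |
|---|---|---|---|---|
| $1/d$ | $1$ | $r^{-1/2}$ | $1/r$ | $1/(dn)$ |

With probability at least $0.99$, the network is $\eta$-recovered from $(K/\eta)^{O(1)}$ sample queries in time $(K/\eta)^{O(1)}$.

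This scaling gives scores and logits of order one. For layers of equal size it is the usual $1/\sqrt L$ scaling of the residual branches. The proof is in Appendix C.2.

### 5.4 Lower Bounds

**Remark 5.6 (What cannot be avoided).** Some nondegeneracy is necessary for parameter recovery. Two heads in one layer with the same $(W_j,c_j)$ enter only through the sum of their value matrices, as Bhattamishra et al. (2026) and Kim and Kim (2026) discuss for one layer.

The gap between the two feedback models is also necessary. Changing one output bias by $3\eta$ moves every next-token distribution by $O(\eta^2)$ in KL divergence. By the chain rule and Pinsker's inequality, $\eta$-recovery therefore needs $\Omega(\eta^{-2})$ sample queries, even for an adaptive learner.

## 6 Extensions

**Exact learning.** Suppose the original weights are rationals of at most $\beta$ bits. The canonical parameters are then rationals of $\operatorname{poly}(K,\beta)$ bits. Theorem 5.1 with $\eta=2^{-\operatorname{poly}(K,\beta)}$, followed by continued-fraction rounding, returns them exactly.

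**Other biases.** Key biases cancel in the softmax. Value biases add the same vector at every position, so they can be absorbed into $x_\ell$ when centering. Theorems 5.1 and 5.3 therefore cover both.

## 7 Discussion and Conclusion

We have shown that deep attention-only language models can be learned in polynomial time through a text interface, even from sampled tokens. Repeating one token exposes all heads at the same order in $1/m$. No layer is peeled off to reach the next, so errors do not compound with depth.

The result has limits. The model has no feed-forward blocks, normalization or positional encodings. Condition (4) allows the depth to grow linearly with the width, but no faster. The dimensions of GPT-2 small ($n=144$, $d=768$, $K=50257$) satisfy it, though its architecture is outside our model. The parameter $\kappa$ is exponential in the range of the scores, and our exponents are too large for a practical attack. From samples, parameter recovery is polynomial at growing depth, but our bound for prediction on all prompts is polynomial only at fixed depth.

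The main remaining question concerns feed-forward blocks and normalization. These make $M_p$ or $\Gamma^{pq}$ depend on the final token, which defeats the regression in `Split`. It would also be useful to handle more heads than dimensions, and to determine the smallest vocabulary that permits efficient learning.

## A Proofs for the Padding Reduction

### A.1 Proof of Lemma 3.1 (Analyticity)

Since $e_0=0$ and attention is causal, the first $m$ positions have state zero in every layer. Each contributes $1$ to the denominator of (1) and $0$ to the numerator. Number the suffix positions $1,\dots,k$, where $k\le3$, with tokens $a_1,\dots,a_k$. For $\varepsilon=1/m$,

$$
h_t^\ell=h_t^{\ell-1}+\sum_{j:\ell(j)=\ell}V_j\,\frac{\varepsilon\sum_{s\le t}\omega_{jst}h_s^{\ell-1}}{1+\varepsilon\sum_{s\le t}\omega_{jst}} .
\tag{5}
$$

Use (5) to define the states for complex $\varepsilon$, and put $F_{\mathbf s}(\varepsilon)=Uh_k^L+b$.

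Let $n_{\le\ell}$ be the number of heads in the first $\ell$ layers. We claim that for $|\varepsilon|\le\varepsilon_0$,

$$
\|h_t^\ell-e_{a_t}\|\le24\kappa^3\varepsilon_0\,n_{\le\ell}\le\alpha:=\frac1{8\kappa^2}.
$$

The second inequality holds because $n\le\kappa$. The first is trivial for $\ell=0$.

Assume the claim for $\ell-1$. Then all states have norm at most $2\kappa$. Each score differs from $\log w_j(a_s,a_t)$ by at most $2\kappa^2\alpha+\kappa^2\alpha+\kappa\alpha\le1/2$, so $|\omega_{jst}|\le2\kappa$. Every denominator in (5) therefore has modulus at least $1-6\kappa\varepsilon_0\ge1/2$. Each head adds a vector of norm at most

$$
\kappa\cdot\varepsilon_0\cdot3\cdot2\kappa\cdot2\kappa\cdot2=24\kappa^3\varepsilon_0,
$$

which proves the claim.

No denominator vanishes on the closed disc, so $F_{\mathbf s}$ is holomorphic near it. At $\varepsilon=0$ the states equal the embeddings. Finally, $\|F_{\mathbf s}(\varepsilon)-F_{\mathbf s}(0)\|\le\kappa\alpha\le1$. ∎

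### A.2 Proof of Lemma 3.3 (Structure of the Signals)

**Step 1: First order.** By (5), the state that head $j$ reads at position $t$ is $e_{a_t}+\varepsilon\Delta_{jt}+O(\varepsilon^2)$, where

$$
\Delta_{jt}=\sum_{i\prec j}\ \sum_{s'\le t}w_i(a_{s'},a_t)\,V_ie_{a_{s'}} .
$$

Likewise, writing $y=a_k$, we have $F^{(1)}_{\mathbf s}=\sum_j\sum_{s\le k}w_j(a_s,y)UV_je_{a_s}$. Subtracting the expression for the suffix $y$ from that for $py$ gives (2).

**Step 2: Second order.** Expand the value, the score and the denominator of each head in (5) to first order:

$$
F^{(2)}_{\mathbf s}=\sum_j\sum_{s\le k}w_j(a_s,y)\,UV_j\Big[\Delta_{js}+\Big(\Delta_{js}^\top(W_je_y+c_j)+e_{a_s}^\top W_j\Delta_{jk}-\sum_{s'\le k}w_j(a_{s'},y)\Big)e_{a_s}\Big].
$$

After substituting for $\Delta$, this is a sum over ordered pairs of positions $(s,s')$. Each summand depends only on $a_s$, $a_{s'}$, $y$ and whether $s'\le s$.

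For the suffix $pqy$, the pairs in $\{1,3\}^2$ sum to $F^{(2)}_{py}$, those in $\{2,3\}^2$ sum to $F^{(2)}_{qy}$, and $(3,3)$ gives $F^{(2)}_y$. So only $(1,2)$ and $(2,1)$ remain in $B(p,q,y)$.

**Step 3: The pair $(s,s')=(1,2)$.** The terms containing $\Delta_{js}$ require $s'\le s$ and are absent. The other two give

$$
\sum_jw_j(p,y)\Big(\sum_{i\prec j}(e_p^\top W_jV_ie_q)\,w_i(q,y)-w_j(q,y)\Big)UV_je_p .
$$

This is the first term of (3).

**Step 4: The pair $(s,s')=(2,1)$.** The term $UV_j\Delta_{js}$ gives $R^{pq}w(q,y)$, where column $j$ of $R^{pq}$ is $\sum_{i\prec j}w_i(p,q)UV_jV_ie_p$. This column does not depend on $y$. Every other term is a scalar multiple of some $UV_je_q$, and so lies in the range of $M_q$. ∎

### A.3 Proof of Lemma 3.4 (Extrapolation)

Fix a coordinate. By Lemma 3.1 and Cauchy's estimate, its $k$-th Taylor coefficient is at most $\varepsilon_0^{-k}$ in absolute value, for $k\ge1$. All nodes are at most $\varepsilon_0/12$. Each answer is therefore within

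$$
12^{-D}+\sum_{k\ge D}12^{-k}\le3\cdot12^{-D}
$$

of the Taylor polynomial of degree $D-1$. Interpolation reproduces that polynomial exactly, so it remains to bound how it amplifies errors.

In the variable $z=m_0\varepsilon$ the nodes are $1/i$, and the Lagrange polynomials are

$$
\mathcal L_i(z)=\mathcal L_i(0)\prod_{k\ne i}(1-kz),\qquad |\mathcal L_i(0)|=\frac{i^{D-1}}{(i-1)!\,(D-i)!}.
$$

We have $\sum_i|\mathcal L_i(0)|\le2^{D-1}D^D/D!\le6^D$. The coefficients of $1,z,z^2$ in the product are at most $D^4$ in absolute value. Returning to the variable $\varepsilon$ costs a factor of at most $m_0^2$. The total error is at most $m_0^2D^46^D\cdot3\cdot12^{-D}$. ∎

## B Proofs for `PadSplit`

### B.1 Proof of Lemma 4.1 (Head Separation)

We record quantitative bounds along the way, for use in Appendix B.3.

**Step 1: Subspaces.** Let $\Omega_a=[w(a,y)]_y\in\mathbb R^{n\times K}$. The rows of $\Omega_q$ are among those of $\Phi^{pq}$, and the rows of $\Omega_p$ are among those of $\Phi^{qp}$. By (N3), both have $n$-th singular value at least $\sigma$.

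By (2) and (N2), the matrix $[A(a,y)]_y=M_a\Omega_a$ has rank $n$, the same range as $M_a$, and $n$-th singular value at least $\sigma^2$. Hence $M_a=O_aN_a$, where the singular values of $N_a$ lie in $[\sigma,\kappa^4]$, and

$$
u(y)=N_pw(p,y),\qquad v(y)=N_qw(q,y).
$$

By (N2), $[O_p\ O_q]$ has full column rank and least singular value at least $\sigma\kappa^{-4}$. So $\Pi M_p=N_p$ and $\Pi M_q=0$.

**Step 2: Regression.** Write $\Gamma=\Gamma^{pq}$. Applying $\Pi$ to (3) gives

$$
\Pi B(p,q,y)=N_p\operatorname{diag}\!\big(\Gamma N_q^{-1}v(y)\big)N_p^{-1}u(y)+\Pi R^{pq}N_q^{-1}v(y).
$$

The feature matrix of the regression has columns $(1,u(y))\otimes v(y)$. It equals $(\operatorname{diag}(1,N_p)\otimes N_q)\Phi^{pq}$, so it has full row rank and least singular value at least $\sigma^3$. The fit is therefore exact and unique. Writing $\mathbf 1_k$ for the $k$-th unit vector,

$$
C_k=N_p\operatorname{diag}(\Gamma N_q^{-1}\mathbf 1_k)N_p^{-1}.
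$$

**Step 3: Eigenvalue gaps.** The eigenvalues of $\sum_kg_kC_k$ are the entries of $\Gamma N_q^{-1}g$. Take $j\ne j'$ with $\ell(j)\ge\ell(j')$. Then $\Gamma_{jj}=-1$ and $\Gamma_{j'j}=0$, so rows $j$ and $j'$ of $\Gamma$ are at distance at least $1$. The difference of the two eigenvalues is thus Gaussian, with standard deviation at least $\kappa^{-4}$.

The $2d$ calls contain at most $dn^2\le\kappa^2$ such pairs. Hence all gaps are almost surely nonzero, and

$$
\Pr[\text{some gap is below }\delta\kappa^{-6}]\le\delta.\tag{6}
$$

**Step 4: Output.** Up to order, $P_j=N_p\mathbf 1_j\mathbf 1_j^\top N_p^{-1}$. Therefore $O_pP_ju(y)=w_j(p,y)M_p\mathbf 1_j$ and $\operatorname{tr}(P_jC_k)=(\Gamma N_q^{-1})_{jk}$. These give the two claimed formulas. ∎

### B.2 Proof of Lemma 4.2 (Exact Assembly)

**Embeddings.** We have $F_y^{(0)}=Ue_y+b$ and $e_0=0$. By (N1), $E$ is invertible and $\bar U^+U=E^{-1}$. So step 2 is correct.

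**Labels.** The vectors $f_j(\star,0)$ are the same in every call `Split`$(\star,p)$. By (N2) and $w_j\ge1/\kappa$, they are pairwise at least $\sigma/\kappa$ apart. So step 3 labels these calls consistently.

**Matching.** Fix $p$ and let $\mu_i=\|UV_ie_p\|\in[\sigma,\kappa^3]$. Attention weights are positive, so $\nu_i(y)=\mu_iw_i(p,y)$. The feature matrix $\operatorname{diag}(\mu)\Omega_p$ has least singular value at least $\sigma^2$. Up to the order of its columns, step 4 therefore finds

$$
G=\Gamma^{\star p}\operatorname{diag}(\mu)^{-1}.
$$

The diagonal entries of this matrix have absolute value at least $\kappa^{-3}$, so they form an admissible matching.

Let $\pi$ be any other permutation, and let $j$ be a head of lowest layer among those it moves. Then $\pi(j)$ is also moved, so $\pi(j)\not\prec j$ and $G_{j,\pi(j)}=0$. The matching is thus unique.

**Weights.** Since $G_{jj}=-1/\mu_j$, step 5 is correct. Step 6 follows from $\log w_j(p,y)=e_p^\top W_je_y+e_p^\top c_j$ and $\bar U^+U=E^{-1}$.

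**Layers.** Every edge $i\to j$ has $i\prec j$, so a path ending at $j$ has at most $\ell(j)$ vertices. By (N4), every head outside the first layer has an incoming edge from the preceding layer. By induction, some path ending at $j$ has exactly $\ell(j)$ vertices. ∎

### B.3 Proof of Lemma 4.3 (Stability)

We use three perturbation facts, in which $X$ and $\hat X$ are real and $\|\hat X-X\|\le\zeta$. The first two are standard consequences of Wedin's theorems (Stewart and Sun, 1990).

**(a)** Suppose $X$ has full row or column rank, least singular value at least $s$, and $\zeta\le s/4$. Then $\|\hat X^+-X^+\|=O(\zeta/s^2)$.

**(b)** Suppose $X$ has rank $n$, $n$-th singular value at least $s$, and $\zeta\le s/4$. Then the matrix of the top $n$ left singular vectors of $\hat X$ is within $O(\zeta/s)$ of some orthonormal basis of the range of $X$.

**(c)** Suppose $X=N\operatorname{diag}(\lambda)N^{-1}$ has real eigenvalues with gaps at least $\gamma$. Let $\chi=\|N\|\|N^{-1}\|$ and $\zeta\le\gamma/(6\chi)$. Then $\hat X$ has simple real eigenvalues, and its spectral projectors are within $6\chi^2\zeta/\gamma$ of those of $X$.

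To prove (c), take circles of radius $\gamma/3$ around the eigenvalues of $X$. On these circles the resolvent of $X$ has norm at most $3\chi/\gamma$. By the Neumann series, that of $X+t(\hat X-X)$ has norm at most $6\chi/\gamma$ for all $t\in[0,1]$. So each circle encloses exactly one eigenvalue of $\hat X$, which is real by conjugation symmetry. Integrating the resolvent identity around the circle gives the bound.

**Comparison with an exact run.** By (b) and Step 1 of Appendix B.1, each computed $O_a$ is within $\xi\Lambda^{O(1)}$ of an exact orthonormal basis of the range of $M_a$. The proofs in Appendices B.1 and B.2 are valid for any such bases. Compare the actual run with the exact run that uses these bases and the same vectors $g$.

The bases depend only on the answers to the queries, which are fixed before any $g$ is drawn. So (6) applies. Assume from now on that all gaps are at least $\delta\kappa^{-6}$. In the exact run:

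- Every vector and matrix, other than those scaled by $g$, has norm $\Lambda^{O(1)}$.
- Every matrix that is pseudo-inverted has least singular value at least $\sigma^3\kappa^{-4}$.
- The eigenvector matrices $N_p$ have condition number at most $\kappa^4/\sigma$.
- Every scalar that is a divisor or the argument of a logarithm has absolute value at least $\Lambda^{-O(1)}$.

By Markov's inequality, all the vectors $g$ have norm at most $\Lambda^2$, except with probability at most $\delta$. Running the argument with $\delta/2$ in place of $\delta$ covers both failure events and changes only $C_0$.

By (a) and (c), each stage then multiplies the error by at most $\Lambda^{O(1)}$. The calls for different $p$ share only discrete labels, so the number of successive numerical stages is an absolute constant. All errors are therefore at most $\xi\Lambda^{O(1)}$.

**Discrete decisions.** For large $C_0$, these errors are below $\sigma/(8\kappa^3)$. The nearest-vector labels in step 3 are then correct. In step 4, the true diagonal entries pass the threshold and the true zeros do not, so the matching is again unique and correct. In step 7, the edges supplied by (N4) are kept, and no zero entry creates an edge. The argument for the layers in Appendix B.2 uses only these two facts. ∎

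### B.4 Proof of Corollary 5.2 (Prediction on All Prompts)

Suppose the network has been $\eta'$-recovered, with $\eta'\le1$. By the formulas in steps 2 and 6 of Algorithm 3, the true and learned canonical parameters have norms at most some $R_0=\Lambda^{O(1)}$. We may take $R_0\ge2n$.

Attention forms convex combinations, so on any prompt all states of both networks have norm at most $R=R_0^{2L+1}$. Put

$$
\mathcal E_\ell=\eta'+\max_t\|h_t^\ell-\hat h_t^\ell\|,\qquad\text{so that }\mathcal E_0\le2\eta'.
$$

In layer $\ell$, the scores of the two networks differ by at most $5R^2\mathcal E_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension. So the outputs of each head differ by at most $12R^4\mathcal E_{\ell-1}$, and

$$
\mathcal E_\ell\le(1+12nR^4)\,\mathcal E_{\ell-1}.
$$

The log-odds, and hence the next-token distributions, differ by at most $\eta'\Lambda^{O(L^2)}$, whatever the length of the prompt. Apply Theorem 5.1 with $\eta'=\eta\Lambda^{-O(L^2)}$. The running time follows because $L\le n\le\kappa$. ∎

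## C Proofs for Smoothed and Random Networks

In this appendix, $e_a$ and $U$ denote the weights before centering. The centered embeddings are $z_a=e_a-e_0$, and the centered output matrix is $U_0$.

### C.1 Proof of Theorem 5.4

Call a Gaussian matrix $X$ *$s$-spread* if $\operatorname{Var}\langle X,Y\rangle\ge s^2\|Y\|_F^2$ for every fixed $Y$. Such a matrix is distributed as $X'+sX''$, where $X''$ is standard Gaussian and independent of $X'$. We use three properties.

- Concatenating independent $s$-spread matrices gives an $s$-spread matrix.
- If $X$ is $s$-spread, and $Y$ is fixed with full column rank and least singular value at least $s'$, then $XY$ is $ss'$-spread.
- If $X$ is $s$-spread, with $k$ columns and at least $k$ rows, then

$$
\Pr[\sigma_{\min}(X)\le t]\le k^{3/2}t/s.\tag{7}
$$

The first two are immediate. For (7), use the leave-one-out inequality

$$
\sigma_{\min}(X)\ge k^{-1/2}\min_i\operatorname{dist}\big(X_i,\operatorname{span}\{X_{i'}:i'\ne i\}\big).\tag{8}
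$$

Condition on $X'$ and on the other columns, and project $X_i$ onto a unit normal of their span. The result is Gaussian with standard deviation $s$, so it lies in $[-t\sqrt k,t\sqrt k]$ with probability at most $t\sqrt k/s$. A union bound gives (7).

Call a quantity *large* if it is at least $(\rho\delta/\kappa)^{O(1)}$. Step 1 applies (7) to $\kappa^{O(1)}$ matrices, in a bounded number of nested stages. We can therefore choose large thresholds for which its total failure probability is at most $\delta/2$.

**Step 1: Conditions (N1), (N2) and (N4).** The matrices $[z_1\cdots z_d]$ and $Z_p=[z_p\ z_\star]$ are $\rho$-spread, as is $U_0$ with its zero row removed. Their least singular values are large. This gives (N1).

Given the embeddings, each $r\times2$ matrix $V_j''Z_p$ has large spread, and hence large least singular value. Given these matrices too, the blocks $V_j'(V_j''Z_p)$ are independent and have large spread. Since $2n\le d$, the matrix $[V_1Z_p\cdots V_nZ_p]$ has large least singular value. Multiplying by $U_0$ gives (N2).

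The same argument shows that

$$
J_p=[\,W_1^\top Z_p\ \cdots\ W_n^\top Z_p\,]
$$

has large least singular value.

Finally, given everything except $V_i'$, the scalar $z_\star^\top W_jV_iz_1$ is Gaussian. Its standard deviation is at least $\rho\|W_j^\top z_\star\|\|V_i''z_1\|$, which is large by the bounds above. Applying (7) with $k=1$ gives (N4).

**Step 2: Independent columns for (N3).** By (4), there is a set $\mathcal Y$ of $n(n+1)$ tokens disjoint from $\{0,\dots,d+1\}$. Condition on all weights except the embeddings of $\mathcal Y$. This fixes the events of Step 1, which we assume to hold. It also fixes the centered query biases.

For $y\in\mathcal Y$, the $2n$ logarithms of the entries of $w(p,y)$ and $w(\star,y)$ equal $J_p^\top e_y$ plus a constant vector. They are $s$-spread for some large $s\le1$, and they are independent across $y$.

Fix one ordered pair $(p,q)$ from (N3), and consider the square submatrix of $\Phi^{pq}$ with columns in $\mathcal Y$. Fix $y\in\mathcal Y$, condition on the other columns, and let $\theta$ be a unit vector orthogonal to them. Put $u=w(p,y)$ and $v=w(q,y)$. The inner product of $\theta$ with column $y$ is

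$$
\sum_iv_i\varphi_i,\qquad\text{where }\ \varphi_i=\theta_{0i}+\sum_{j\ge1}\theta_{ji}u_j .
$$

**Step 3: Anti-concentration.** Condition also on the part $X'$ of the Gaussian vector of logarithms. The entries of $u$ and $v$ become independent log-normal variables whose logarithms have standard deviation $s$. Such a variable $X$ has density at most $\kappa/(s\sqrt{2\pi})$ on $[1/\kappa,\infty)$. So for $\alpha\ne0$ and any $\beta$,

$$
\Pr\big[\,|\alpha X+\beta|\le t,\ X\ge1/\kappa\,\big]\le\frac{\kappa t}{s|\alpha|}.\tag{9}
$$

Let $\mathcal B$ be the event that all entries of $u$ and $v$ lie in $[1/\kappa,\kappa]$. It holds whenever the network is $\kappa$-bounded. Some entry of $\theta$ has absolute value at least $1/\kappa$; let $i$ be its second index. Take $t<1/(2\kappa)$.

*Case 1: $|\theta_{ji}|<1/(2\kappa^3)$ for all $j\ge1$.* Then $|\theta_{0i}|\ge1/\kappa$, and on $\mathcal B$ we have $|\varphi_i|\ge1/(2\kappa)>t$.

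*Case 2: $|\theta_{ji}|\ge1/(2\kappa^3)$ for some $j\ge1$.* Applying (9) to $u_j$ gives $\Pr[|\varphi_i|\le t,\ \mathcal B]\le2\kappa^4t/s$.

In either case, given any $u$ with $|\varphi_i|>t$, apply (9) to $v_i$. This yields

$$
\Pr\Big[\,\big|\textstyle\sum_{i'}v_{i'}\varphi_{i'}\big|\le t^2,\ \mathcal B\,\Big]\le3\kappa^4t/s .
$$

**Step 4: Union bound.** There are at most $2\kappa^2$ choices of the ordered pair and of $y$. With $t=s\delta/(12\kappa^6)$, the total probability of these events is at most $\delta/2$. Outside them, if the network is $\kappa$-bounded, (8) shows that each square submatrix has least singular value at least $t^2/\sqrt\kappa$, which is large. Adding the remaining columns cannot decrease this singular value. So (N3) holds. ∎

### C.2 Proof of Corollary 5.5

The network is $(1/K)$-smoothed. By Theorems 5.3 and 5.4 with $\delta=0.001$, it suffices to show that it is $K^{O(1)}$-bounded with probability at least $0.995$. With suitable constants, each of the following five events fails with probability at most $0.001$.

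1. **Norms.** By Markov's inequality, all the Gaussian factors have Frobenius norm $K^{O(1)}$.

2. **Embeddings.** By the $\chi^2$ tail bound and $K\le2^d$, every $\|e_a\|$ is $O(1)$.

3. **Background states.** The $V_j$ are independent and centered, and $\mathbb E\|V_jx\|^2=\|x\|^2/n$. So $(x_\ell)$ is a martingale. Writing $n_\ell$ for the number of heads in layer $\ell$, we have $\mathbb E\|x_L\|^2=\prod_\ell(1+n_\ell/n)\le e$. Doob's inequality gives $\max_\ell\|x_\ell\|=O(1)$.

4. **Scores.** Condition on the embeddings and the value matrices, and assume events 2 and 3. The score
$$\log w_j(p,y)=z_p^\top W_j'W_j''(z_y+x_{\ell(j)-1})$$
is distributed as a bounded multiple of $S=r^{-1/2}\sum_{k\le r}g_kg_k'$, with independent standard Gaussians $g_k,g'_k$. We have $\mathbb Ee^{\pm S}=(1-1/r)^{-r/2}\le2$. A union bound shows that all $nK^2$ scores are $O(\log K)$ in absolute value.

5. **Logits.** Under the same conditioning, the entries of $U_0(z_y+x_L)$ are centered Gaussians of variance $O(1)$. All $K^2$ of them are therefore $O(\log K)$ in absolute value.

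On these events, the centered query biases $W_jx_{\ell(j)-1}$ also have norm $K^{O(1)}$. So Assumption 2.1 holds with $\kappa=K^{O(1)}$. ∎
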